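# A SHORT CONVERGENCE PROOF FOR SELF-ADAPTIVE ALGORITHMS FOR AN EQUILIBRIUM SPLIT PROBLEM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Lu, Jin and Park introduced two self-adaptive algorithms for finding a solution $x$ of a monotone mixed equilibrium problem with $Ax\in Fix(S)$. Here $A$ is bounded and linear, $S$ is Lipschitzian and quasi-pseudo-contractive, and $I-S$ is demiclosed at zero. We give a short proof of their strong convergence theorem, with its misprints corrected. The setting is theirs: the problem is solvable, their step size conditions hold, and the iteration neither stops nor leaves the domain of the operators. The proof needs no preliminary bound on the iterates and no lemma on real sequences, and it works under a weaker restriction on the viscosity term. Their weak convergence theorem follows from the same estimates.

*Mathematics subject classification (2020):* 47H09, 47J25, 47J20.

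*Keywords and phrases:* Equilibrium split problem, quasi-pseudo-contractive operator, self-adaptive algorithm, viscosity approximation.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H_1$. Given bifunctions $\Theta,\psi$ and an operator $F$, the mixed equilibrium problem asks for $x\in C$ with

$$\Theta(x,y)+\langle Fx,y-x\rangle+\psi(x,y)-\psi(x,x)\geqslant 0,\quad\forall y\in C. \tag{1.1}$$

We write $EP(F)$ for its solution set. The case $F=0$, $\psi=0$ is the problem of Blum and Oettli [5].

A split problem adds a constraint on $Ax$, where $A$ is a bounded linear operator into a second Hilbert space $H_2$. Such problems go back to Censor and Elfving [6] and, for fixed point constraints, to Censor and Segal [7]. Yao, Liou and Postolache [18] treated demicontractive operators with step sizes that do not involve $\|A\|$. Sun, Lu, Jin and Park [16] used step sizes of this kind to find a point of

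$$\Omega=\{x\in EP(F): Ax\in Fix(S)\}, \tag{1.2}$$

where $S$ is Lipschitzian and quasi-pseudo-contractive. Their main result, [16, Theorem 3.7], obtains strong convergence by adding a viscosity step in the manner of Moudafi [13] and Marino and Xu [12].

The proof in [16] first bounds the iterates by induction. It then derives a scalar recursion, shows that the upper limit of its error term is finite, and selects a subsequence attaining that limit. After proving $x_{n+1}-x_n\to0$ along this subsequence, it applies Xu's lemma [17]. Other treatments of such iterations use the subsequence lemmas of Maingé [11] or of Saejung and Yotkaew [14]. See also [1] for sequences of quasi-nonexpansive operators and [2] for a recent finite-dimensional argument.

The closest argument, and the shortest earlier one we know, is that of Sulaver [15, Lemmas 2.1 and 2.2] for the ordinary viscosity step. It proves boundedness, derives a recursion whose error term involves $x_{n+1}$, and controls that term by contradiction. Two ideas used below appear there. One is to compare the decrease in distance with the viscosity weight $\alpha_n$, as is also done in [16]. The other is to subtract a tolerance before iterating.

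In this paper we prove directly that, for the intended limit $z$, a constant $\kappa>0$ and each $\varepsilon>0$,

$$\|x_{n+1}-z\|^2-\varepsilon\leqslant(1-\kappa\alpha_n)\big(\|x_n-z\|^2-\varepsilon\big)\quad\text{for all large }n. \tag{1.3}$$

The point is to ask for only half of the contraction that one step provides. The other half forces the iterates to be bounded on the set of indices where (1.3) fails, and one weak limit then shows that this set is finite. This removes the boundedness induction, the estimate of $\|I-\alpha_nB\|$ for the operator $B$ in the viscosity step, the comparison of $x_{n+1}$ with $x_n$, and the scalar lemma.

The operator estimates are reduced to two short computations, both given in full. Beyond Hilbert space basics and the contraction principle, we quote only the classical solvability of the regularized subproblem, without which the algorithms are not defined. The hypotheses are listed in Section 3. Remarks 3.1 and 3.8 compare them with the printed statement in [16].

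## 2. Preliminaries

Strong and weak convergence are written $\to$ and $\rightharpoonup$. The projection $P_K$ onto a nonempty closed convex set $K$ is nonexpansive and is characterized by the first of the following inequalities, which implies the second:

$$\langle x-P_Kx,\,y-P_Kx\rangle\leqslant0,\qquad \|P_Kx-y\|^2\leqslant\|x-y\|^2-\|x-P_Kx\|^2\qquad(y\in K). \tag{2.1}$$

**DEFINITION 2.1.** An operator $S:H_2\to H_2$ is *quasi-pseudo-contractive* if $\|Sa-p\|^2\leqslant\|a-p\|^2+\|Sa-a\|^2$ for all $a\in H_2$ and $p\in Fix(S)$. On expanding the left side, this becomes

$$\langle a-Sa,\,a-p\rangle\geqslant0. \tag{2.2}$$

We call $I-S$ *demiclosed at zero* if $a_n\rightharpoonup a$ and $a_n-Sa_n\to0$ imply $Sa=a$.

**DEFINITION 2.2.** An operator $F:X\to H_1$, where $X\subset H_1$, is *$\alpha$-inverse strongly monotone* ($\alpha>0$) if $\langle Fx-Fx',x-x'\rangle\geqslant\alpha\|Fx-Fx'\|^2$ for all $x,x'\in X$.

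As in [16], the bifunction $\Theta:C\times C\to\mathbb R$ satisfies, for all $x,x',y\in C$:

- (H1) $\Theta(x,x)=0$;
- (H2) $\Theta(x,y)+\Theta(y,x)\leqslant0$;
- (H3) $\limsup_{t\downarrow0}\Theta(tx'+(1-t)x,y)\leqslant\Theta(x,y)$;
- (H4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $\psi:H_1\times H_1\to\mathbb R$ is continuous, convex in its second argument, and skew-symmetric, that is, $\psi(x,x)-\psi(x,y)-\psi(y,x)+\psi(y,y)\geqslant0$. Consequently

$$\Phi(x,y)=\Theta(x,y)+\psi(x,y)-\psi(x,x)$$

also satisfies (H1)–(H4). Skew-symmetry gives (H2), and continuity and convexity give (H3) and (H4).

**LEMMA 2.3** ([5]; see also [8, Lemma 2.12]). *If $\Phi:C\times C\to\mathbb R$ satisfies (H1)–(H4), $r>0$ and $\xi\in H_1$, then some $u\in C$ satisfies $\Phi(u,y)+\frac1r\langle y-u,u-\xi\rangle\geqslant0$ for all $y\in C$.*

The next lemma expresses the familiar nonexpansiveness of the forward-backward map in terms of its residual.

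**LEMMA 2.4.** *Let $C\subset X\subset H_1$, let $F:X\to H_1$ be $\alpha$-inverse strongly monotone, and let $0<r<2\alpha$. For each $x\in X$ there is exactly one $u\in C$ with*

$$\Phi(u,y)+\langle Fx,y-u\rangle+\tfrac1r\langle y-u,u-x\rangle\geqslant0,\quad\forall y\in C. \tag{2.3}$$

*The residual $Rx=x-u$ vanishes precisely on $EP(F)$, and*

$$\langle Rx-Rx',\,x-x'\rangle\geqslant\tfrac12\|Rx-Rx'\|^2,\quad\forall x,x'\in X. \tag{2.4}$$

*Proof.* Existence is Lemma 2.3 with $\xi=x-rFx$. Let $u,u'$ be solutions for $x,x'$, and put $e=x-x'$, $p=e-(u-u')$ and $q=Fx-Fx'$. Test each of the two inequalities (2.3) at the other solution and add. By (H2), $\langle p-rq,e-p\rangle\geqslant0$. Since $\langle q,e\rangle\geqslant\frac r2\|q\|^2$, it follows that

$$\langle p,e\rangle\geqslant\|p\|^2-r\langle q,p\rangle+\tfrac{r^2}2\|q\|^2=\tfrac12\|p\|^2+\tfrac12\|p-rq\|^2 .$$

This proves (2.4) and, on taking $x=x'$, uniqueness. Finally, (2.3) with $u=x$ is (1.1). □

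The following estimate is due in substance to Ishikawa [9] and, for this class of operators, to Yao, Liou and Yao [19]. The form (2.2) allows a brief proof.

**LEMMA 2.5.** *Let $S:H_2\to H_2$ be $L$-Lipschitzian and quasi-pseudo-contractive, and let $0<t<1/(1+\sqrt{1+L^2})$. Put $V_ta=a-S((1-t)a+tSa)$. Then, for $a\in H_2$ and $p\in Fix(S)$,*

$$t\|a-Sa\|\leqslant\|V_ta\|,\qquad\langle V_ta,\,a-p\rangle\geqslant\tfrac t2\|V_ta\|^2. \tag{2.5}$$

*Proof.* The bound on $t$ gives $1-Lt\geqslant t$ and $L^2t^2\leqslant1-2t$. Put $s=a-Sa$, $b=a-ts$ and $v=V_ta=a-Sb$. Then $\|v-s\|=\|Sa-Sb\|\leqslant Lt\|s\|$, so $\|v\|\geqslant t\|s\|$.

By (2.2) at $b$ and at $a$, we have $\langle v-ts,a-p-ts\rangle\geqslant0$ and $t\langle s,a-p\rangle\geqslant0$. Adding these gives

$$\langle v,a-p\rangle\geqslant t\langle v,s\rangle-t^2\|s\|^2=\tfrac t2\big(\|v\|^2+(1-2t)\|s\|^2-\|v-s\|^2\big)\geqslant\tfrac t2\|v\|^2.\qquad\square$$

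## 3. Main results

The following assumptions hold throughout this section.

- The bifunctions $\Theta,\psi$ are as in Section 2, and $A:H_1\to H_2$ is bounded and linear.
- $C\subset X\subset H_1$, the operator $F:X\to H_1$ is $\alpha$-inverse strongly monotone, and $0<r<2\alpha$.
- $S:H_2\to H_2$ is $L$-Lipschitzian and quasi-pseudo-contractive, and $I-S$ is demiclosed at zero.
- The set $\Omega$ in (1.2) is nonempty.
- The positive parameters $\eta_n,\lambda_n$ satisfy

$$0<\eta\leqslant\eta_n<\frac1{1+\sqrt{1+L^2}},\qquad 0<\liminf_{n\to\infty}\lambda_n\leqslant\limsup_{n\to\infty}\lambda_n<\eta. \tag{3.1}$$

Since $\eta<1$, the upper bound $\eta$ equals the bound $\min\{1,\eta\}$ of [16].

**REMARK 3.1.** A viscosity step can leave $C$, so Algorithm 3.5 below makes sense only if its operators are defined at the iterates. This is the purpose of $X$. The choice $X=C$ is the setting of [16], whose proof uses $x_n\in C$ in its display (3.37). For $X=H_1$ there is no restriction on the iterates.

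**ALGORITHM 3.2** ([16]). Choose $x_1\in C$. Given $x_n$, let $u_n$ solve (2.3) with $x=x_n$, and set

$$v_n=V_{\eta_n}Ax_n,\qquad w_n=x_n-u_n+A^*v_n,\qquad d_n=\|x_n-u_n\|^2+\|v_n\|^2. \tag{3.2}$$

Stop if $w_n=0$. Otherwise set

$$\tau_n=\lambda_n\frac{d_n}{\|w_n\|^2},\qquad y_n=P_C(x_n-\tau_nw_n), \tag{3.3}$$

and take $x_{n+1}=y_n$.

The next proposition does not depend on how $x_{n+1}$ is chosen, so it serves both algorithms.

**PROPOSITION 3.3.** *The set $\Omega$ is closed and convex. Let $\{x_n\}$ be any sequence in $X$ with $w_n\ne0$ for all $n$, and define $y_n$ by (3.2)–(3.3). For $z\in\Omega$ put $\delta_n=\|x_n-z\|^2-\|y_n-z\|^2$. Then:*

*(i) $\delta_n\geqslant0$ for all $n\geqslant N$, where $N$ does not depend on $z$;*

*(ii) if $\delta_n\to0$ and $y_n\rightharpoonup y$ along a subsequence, then $y\in\Omega$.*

*Proof.* Let $z\in\Omega$, $x\in X$ and $\eta\leqslant t<1/(1+\sqrt{1+L^2})$. Adding (2.4) with $x'=z$ to (2.5) with $a=Ax$, $p=Az$ gives

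$$\langle Rx+A^*V_tAx,\,x-z\rangle\geqslant\tfrac\eta2\big(\|Rx\|^2+\|V_tAx\|^2\big). \tag{3.4}$$

Conversely, suppose that $z\in C$ satisfies all these inequalities. The choice $x=z$ gives $Rz=0$ and $V_tAz=0$, so $z\in\Omega$. Each inequality is affine and continuous in $z$, and hence $\Omega$ is closed and convex. (This half-space argument follows [3].)

(i) Put $\sigma_n=d_n/\|w_n\|$. By (3.4), $2\langle w_n,x_n-z\rangle\geqslant\eta d_n$. As $P_C$ is nonexpansive and fixes $z$,

$$\delta_n\geqslant2\tau_n\langle w_n,x_n-z\rangle-\tau_n^2\|w_n\|^2\geqslant\lambda_n(\eta-\lambda_n)\sigma_n^2.$$

By (3.1), the coefficient $\lambda_n(\eta-\lambda_n)$ is eventually bounded below by a positive constant.

(ii) Along the subsequence, the last estimate gives $\sigma_n\to0$. Since $\|w_n\|\leqslant(1+\|A\|)\sqrt{d_n}$, we have $\sqrt{d_n}\leqslant(1+\|A\|)\sigma_n$. Thus $Rx_n=x_n-u_n\to0$ and $v_n\to0$. Because $u_n\in C$,

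$$\|y_n-u_n\|\leqslant\|x_n-u_n\|+\lambda_n\sigma_n\to0,$$

so $x_n\rightharpoonup y$. Also $y\in C$, since $C$ is weakly closed. Letting $n\to\infty$ in (2.4) with $x=x_n$, $x'=y$ gives $Ry=0$. Finally, $Ax_n\rightharpoonup Ay$ and $\|Ax_n-SAx_n\|\leqslant\|v_n\|/\eta\to0$ by (2.5), so $Ay\in Fix(S)$. □

Inequality (3.4) also justifies the stopping rule: $w_n=0$ forces $d_n=0$, and then $x_n\in\Omega$. For infinite runs of Algorithm 3.2, the standard Fejér argument [4, Chapter 5] recovers [16, Theorem 3.4]. This result is not used later.

**THEOREM 3.4.** *Under the standing assumptions, if Algorithm 3.2 does not stop, then $\{P_\Omega x_n\}$ converges strongly to some $z^*\in\Omega$, and $x_n\rightharpoonup z^*$.*

*Proof.* By Proposition 3.3(i), $\|x_n-z\|$ is nonincreasing for $n\geqslant N$ and every $z\in\Omega$. Hence $\{x_n\}$ is bounded and $\delta_n\to0$. By (ii), all its weak cluster points lie in $\Omega$. With $p_n=P_\Omega x_n$ and $m\geqslant n\geqslant N$, (2.1) gives

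$$\|p_m-p_n\|^2\leqslant\|x_m-p_n\|^2-\|x_m-p_m\|^2\leqslant\|x_n-p_n\|^2-\|x_m-p_m\|^2.$$

So $\|x_n-p_n\|$ converges, and $\{p_n\}$ is Cauchy, with limit $z^*\in\Omega$. For any weak cluster point $x$ of $\{x_n\}$, passing to the limit in $\langle x_n-p_n,x-p_n\rangle\leqslant0$ gives $x=z^*$. □

For the second algorithm, let $B:H_1\to H_1$ be bounded and linear with $\langle Bx,x\rangle\geqslant\mu\|x\|^2$ for all $x$. Let $f:X\to H_1$ be $\rho$-Lipschitzian, and assume

$$\gamma\geqslant0,\qquad\kappa:=\mu-\gamma\rho>0. \tag{3.5}$$

Put $\ell=\|B\|+\gamma\rho$.

**ALGORITHM 3.5** ([16]). Choose $x_1\in C$ and $\{\alpha_n\}\subset(0,1)$. Given $x_n\in X$, compute (3.2), and stop if $w_n=0$. Otherwise compute $y_n$ by (3.3) and set

$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nB)y_n.$$

Its limit is identified by the classical argument of Lions and Stampacchia [10].

**PROPOSITION 3.6.** *Under the standing assumptions and (3.5), there is exactly one $z\in\Omega$ with*

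$$\langle(B-\gamma f)z,\,y-z\rangle\geqslant0,\quad\forall y\in\Omega. \tag{3.6}$$

*Proof.* The operator $G=B-\gamma f$ is $\kappa$-strongly monotone and $\ell$-Lipschitzian. Expanding the square shows that $P_\Omega(I-\kappa\ell^{-2}G)$ is a contraction of $\Omega$ with constant $\sqrt{1-\kappa^2/\ell^2}$. By (2.1), its fixed points are exactly the solutions of (3.6). □

**THEOREM 3.7.** *Under the standing assumptions and (3.5), let $\alpha_n\to0$ and $\sum_n\alpha_n=\infty$. Then every infinite sequence $\{x_n\}\subset X$ generated by Algorithm 3.5 converges strongly to the solution $z$ of (3.6).*

*Proof.* Put

$$\phi_n=\|x_n-z\|^2,\qquad g=Bz-\gamma f(z),\qquad q_n=By_n-\gamma f(x_n).$$

Then $x_{n+1}=y_n-\alpha_nq_n$ and $\|y_n-z\|^2=\phi_n-\delta_n$. We consider only $n$ so large that $\delta_n\geqslant0$ and $4\mu\alpha_n\leqslant1$. From $q_n-g=B(y_n-z)-\gamma(f(x_n)-f(z))$ and $\|y_n-z\|\leqslant\sqrt{\phi_n}$ we get

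$$\|q_n\|\leqslant\|g\|+\ell\sqrt{\phi_n},\qquad\langle q_n-g,\,y_n-z\rangle\geqslant\mu(\phi_n-\delta_n)-\gamma\rho\phi_n=\kappa\phi_n-\mu\delta_n.$$

Expanding $\phi_{n+1}=\|y_n-z-\alpha_nq_n\|^2$ therefore gives

$$\phi_{n+1}\leqslant(1-2\kappa\alpha_n)\phi_n-\tfrac12\delta_n+2\alpha_n\langle g,z-y_n\rangle+\alpha_n^2\|q_n\|^2. \tag{3.7}$$

Fix $\varepsilon>0$. We claim that

$$\phi_{n+1}-\varepsilon\leqslant(1-\kappa\alpha_n)(\phi_n-\varepsilon)\quad\text{for all large }n. \tag{3.8}$$

Suppose that this inequality fails on an infinite set $J$. For $n\in J$, (3.7) yields

$$\kappa(\phi_n+\varepsilon)+\frac{\delta_n}{2\alpha_n}<2\langle g,z-y_n\rangle+\alpha_n\|q_n\|^2. \tag{3.9}$$

The right side is at most $2\|g\|\sqrt{\phi_n}+\alpha_n(\|g\|+\ell\sqrt{\phi_n})^2$. Hence $\phi_n$ is bounded on $J$, since otherwise division by $\phi_n$ along a subsequence would give $\kappa\leqslant0$. So $y_n$ and $q_n$ are bounded on $J$, and (3.9) shows that $\delta_n\to0$ on $J$.

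Along a subsequence of $J$ we have $y_n\rightharpoonup y$, and $y\in\Omega$ by Proposition 3.3(ii). Passing to the limit in (3.9) and using (3.6), we obtain

$$\kappa\varepsilon\leqslant2\langle g,z-y\rangle\leqslant0,$$

a contradiction. This proves (3.8).

Iterating (3.8) from a large index $m$ gives

$$\phi_{n+1}-\varepsilon\leqslant(\phi_m-\varepsilon)\prod_{k=m}^n(1-\kappa\alpha_k).$$

The product tends to $0$ because $\sum_k\alpha_k=\infty$. Thus $\limsup_n\phi_n\leqslant\varepsilon$ for every $\varepsilon>0$, and $x_n\to z$. □

**REMARK 3.8.** Theorem 3.7 contains [16, Theorem 3.7]. The conditions $\rho<1/2$ and $\gamma<\mu/(2\rho)$ imposed there are replaced by the weaker condition $\gamma\rho<\mu$. The restriction $L>1$ and the compactness condition in [16, Lemma 2.8(iii)] are not needed, and $B$ need not be self-adjoint.

Three points in the printed statement need correction or interpretation. In each case we have followed what the proof in [16] uses.

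(a) The map $f$ and the constants $\rho,\gamma$ are not introduced there. The proof treats $f$ as $\rho$-Lipschitzian and $\gamma$ as nonnegative.

(b) Display (3.20) of [16] contains a term $Tu_n$ with $T$ unspecified. The term is absent from the problem being solved and from the proof, which uses the $u_n$ of Algorithm 3.2. We have omitted it.

(c) In the inequality of [16, (3.26)], the solution and the test point are interchanged. As printed, it has no solution when $B=I$, $f=0$ and $\Omega$ is unbounded. The inequality used in [16, (3.38)] is our (3.6).
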